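# THE LAX–MILGRAM THEOREM FOR MAXIMAL MONOTONE MAPS IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that a maximal monotone, strongly monotone map from any real Banach space to its dual is surjective and has a Lipschitz inverse. Nothing is assumed about the space or about the domain of the map. Surjectivity persists for uniform monotonicity of power $r<3$, and fails for $r=3$. We deduce that Rockafellar's sum theorem holds in every Banach space when one summand is strongly monotone, and we solve the composite inclusions considered by Aubin under a primal qualification condition.

## INTRODUCTION

**1.** Aubin [1] studied, in finite dimension, how the solutions $(x,q)$ of

$$
(1)\qquad \begin{cases}\text{i)} & p\in F(x)+A^*q\\ \text{ii)} & q\in H(Ax+y)\end{cases}
$$

depend on $p$, $y$ and the linear operator $A$. When $F$ and $H$ are subdifferentials, this is the optimality system of a convex minimization problem. His hypothesis is one of surjectivity, and his last section looks for a way of checking it. There he calls a set-valued map $F$ from $X$ to $X^*$ *$X$-elliptic* (the other usual name is *strongly monotone*) if, for some $c>0$,

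$$
(2)\qquad \langle p-p',x-x'\rangle\ge c\|x-x'\|^2\qquad\text{whenever } p\in F(x),\ p'\in F(x').
$$

He observes that such a map, if its graph is closed, has a closed image and a Lipschitz inverse on that image. He then proves a Lax–Milgram theorem for certain elliptic maps whose graph is a convex cone.

Under (2), therefore, Lipschitz behavior in $p$ is automatic, and the difficulty is the existence of solutions. We replace convexity of the graph by maximal monotonicity. This assumption cannot be weakened, since a surjective $X$-elliptic map is necessarily maximal monotone. We let $X$ and $Y$ be arbitrary real Banach spaces and ask three questions.

a) Is every maximal monotone $X$-elliptic map $F$ surjective?

b) For such an $F$, is (1) solvable for every maximal monotone $H$ under the usual qualification condition?

c) When does $(x,q)$ depend on all of $(p,y,A)$ in a Lipschitz way?

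Our main result answers the first question.

*Let $X$ be any real Banach space. Every maximal monotone map satisfying (2) is onto $X^*$, and its inverse is single-valued and Lipschitz with constant $1/c$.*

Surjectivity remains true when $c\|x-x'\|^2$ is replaced by $\rho(\|x-x'\|)$, where $\rho$ is a convex superlinear modulus such that

$$
(3)\qquad \limsup_{t\to0+}\rho(t)/t^3=+\infty .
$$

For every such modulus that violates (3), there is a counterexample in $c_0$. In weakly sequentially complete spaces, such as $L^1$, condition (3) is not needed.

The answer to b) is also positive: it suffices that $y$ be interior to $\operatorname{co}\operatorname{Dom}H-A\operatorname{co}\operatorname{Dom}F$. In particular, the sum of two maximal monotone maps, one of them $X$-elliptic, is maximal monotone as soon as one domain meets the interior of the other. For c), we obtain Lipschitz dependence on bounded sets when $H$ is everywhere defined and its inverse is elliptic too. Ellipticity is a global assumption throughout, and we do not treat its localized versions.

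**2.** In reflexive spaces, a) and b) belong to the classical theory of Minty [1], Browder [1], [2] and Rockafellar [1]. For uniformly monotone maps in Hilbert spaces, see Liu, Moursi and Vanderwerff [1]. Reflexivity provides weak limits of approximate solutions. Without it, the limits lie in $X^{**}$ and need not belong to $X$.

This obstacle is real. Gossez [2] found a coercive maximal monotone map on $\ell^1$ whose image is not even dense. Gossez [1] did prove density of the image for coercive maps of *dense type*, a class which contains the subdifferentials and is defined by an approximation property in $X^{**}\times X^*$. Since elliptic maps with closed graph have closed image, this settles a) for maps already known to be of dense type. Sum theorems outside reflexive spaces have likewise required additional assumptions on the type of the maps or on their domains (see Borwein [1], Voisei [1] and Simons [2]). Our theorem shows that an elliptic maximal monotone map is always of dense type.

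**3.** We shall see that, in a nonreflexive space, the domain of an elliptic maximal monotone map has empty interior. We do not know beforehand that it contains a segment, or that its closure is convex. So we cannot evaluate $F$ at points of our choice. We work instead with the *gap function*

$$
\varphi(x):=\sup\{\langle p,x-y\rangle \mid p\in F(y)\},
$$

whose zeros are the solutions of $0\in F(x)$. The proof has three steps.

First, Gaussian elimination lets us use maximality at many points at once. This bounds the energy of any finite network of points of $X$ by values of $\varphi$, although the nodes need not lie in the domain of $F$. The inequality is a relative of the linear Markov cotype of Ball [1] (see also Mendel and Naor [1]).

Second, this inequality forces the level sets of $\varphi$ to be weakly compact. We use the sequences of James [1] and a Ramsey argument in the tradition of Brunel and Sucheston [1]. The cancellation between a homeomorphism of the line and its inverse is an idea that we take from Deroin, Kleptsyn, Navas and Parwani [1]. Two recent results in a similar spirit derive superreflexivity from nontrivial Markov type (OpenAI [1]) and from Stein's inequality (van Neerven [1]). We use neither.

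Third, we construct a zero of $\varphi$. Compactness does not provide one directly, because Galerkin approximations need not stay in a level set. We obtain the solution as an infinite convex combination of points of the domain, by an iteration resembling the proof of the inequality of Simons [1].

**4.** These three steps occupy the first three sections. The fourth section treats system (1), by the duality method of Simons and Zălinescu [1]. The fifth shows that (3) is necessary.

## 1. ELLIPTIC MAPS AND THEIR GAP FUNCTIONS

All Banach spaces are real.

**Definition 1**

A *modulus* is a convex function $\rho:[0,\infty[\,\to[0,\infty[$ such that $\rho(0)=0$, $\rho(t)>0$ for $t>0$, and $\rho(t)/t\to\infty$ as $t\to\infty$. A set-valued map $F$ from $X$ to $X^*$ is *$\rho$-elliptic* if

$$
(1)\qquad \langle p-p',x-x'\rangle\ge\rho(\|x-x'\|)\qquad\text{for all }(x,p),(x',p')\in\operatorname{graph}(F).
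$$
▲

In Sections 1 to 3, $F$ is maximal monotone and $\rho$-elliptic. Maximality has the following consequence:

$$
(2)\qquad \forall (x,\xi)\in X\times X^*,\quad \exists (y,p)\in\operatorname{graph}(F)\ \text{ such that }\ \langle p-\xi,y-x\rangle\le0 .
$$

Indeed, if $(x,\xi)$ is in the graph we take this point itself. Otherwise, maximality provides a point for which the inequality is strict.

The gap function

$$
(3)\qquad \varphi(x):=\sup_{(y,p)\in\operatorname{graph}(F)}\langle p,x-y\rangle
$$

is convex and lower semicontinuous. It is nonnegative by (2). By maximality, $\varphi(x)=0$ if and only if $0\in F(x)$. It is finite on $\operatorname{co}\operatorname{Dom}F$, because (1) gives

$$
(4)\qquad \varphi(u)\le\sup_{t\ge0}\big(t\|v\|-\rho(t)\big)<\infty\qquad\text{when } v\in F(u).
$$

We begin by extending (2) to several points coupled by a matrix.

**Lemma 1**

Let $Q$ be a symmetric positive definite $m\times m$ matrix, and let $x_i\in X$ and $\xi_i\in X^*$ for $1\le i\le m$. There exist $(y_i,p_i)\in\operatorname{graph}(F)$ such that

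$$
(5)\qquad \sum_{i,j}Q_{ij}\langle p_i-\xi_i,\,y_j-x_j\rangle\le0 .
$$
▲

*Proof*

Completing squares, starting from the last variable, we write $Q_{ij}=\sum_k d_kr_{ki}r_{kj}$ with $d_k>0$, $r_{kk}=1$ and $r_{ki}=0$ for $i>k$. The left side of (5) is then

$$
\sum_k d_k\Big\langle p_k-\xi_k+\sum_{i<k}r_{ki}(p_i-\xi_i),\ \ y_k-x_k+\sum_{i<k}r_{ki}(y_i-x_i)\Big\rangle .
$$

Once the first $k-1$ pairs are chosen, property (2) gives a pair $(y_k,p_k)$ for which the $k$-th term is nonpositive. ■

**Definition 2**

A *network* on $\{1,\dots,m\}$ consists of weights $w_{ij}=w_{ji}\ge0$ for $i\neq j$, and of numbers $\pi_i>0$. For an $m$-tuple $x=(x_i)$ of vectors, we set

$$
(Lx)_i:=\sum_{j\ne i}w_{ij}(x_i-x_j),\qquad (\Pi x)_i:=\pi_ix_i .
$$

The *energy* of $x\in X^m$ is $\mathcal E(x):=\sum_{i<j}w_{ij}\,\rho(\|x_i-x_j\|)$. ▲

The matrix $L+\Pi$ is symmetric and positive definite. The function $\mathcal E$ is even, convex and continuous.

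**Proposition 1**

For every network, and all $x,b\in X^m$ related by $(L+\Pi)x=\Pi b$, we have

$$
(6)\qquad \mathcal E(x)\le\sum_i\pi_i\,\varphi(b_i).
$$
▲

*Proof*

Set $Q:=L+\Pi$. Take a subgradient $\eta\in (X^*)^m$ of $\mathcal E$ at $x$, and apply Lemma 1 with $\xi:=Q^{-1}\eta$. Since $Q$ is symmetric, inequality (5) gives

$$
\sum_i\langle p_i,(Qy)_i-\pi_ib_i\rangle\ \le\ \sum_i\langle\eta_i,y_i-x_i\rangle\ \le\ \mathcal E(y)-\mathcal E(x).
$$

The left side is equal to

$$
\sum_{i<j}w_{ij}\langle p_i-p_j,y_i-y_j\rangle-\sum_i\pi_i\langle p_i,b_i-y_i\rangle .
$$

By (1) and (3), this is at least $\mathcal E(y)-\sum_i\pi_i\varphi(b_i)$. The terms $\mathcal E(y)$ cancel, and (6) remains. ■

**Corollary 1**

For all $b_1,b_2\in X$,

$$
(7)\qquad \rho\big(\|b_1-b_2\|/3\big)\le\varphi(b_1)+\varphi(b_2).
$$

In particular, $\varphi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. ▲

*Proof*

Take $m=2$ and $w_{12}=\pi_1=\pi_2=1$, so that $x_1-x_2=(b_1-b_2)/3$. For the last statement, fix $b_2\in\operatorname{Dom}F$. ■

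## 2. WEAK COMPACTNESS OF THE LEVEL SETS

We shall use the following assumption.

$$
(\mathrm C)\qquad\text{Either } \limsup_{t\to0+}\rho(t)/t^3=+\infty,\ \text{ or } X \text{ is weakly sequentially complete.}
$$

It holds in every Banach space when $\rho(t)=ct^r$ with $1<r<3$.

**Theorem 1.** Let $F$ be maximal monotone and $\rho$-elliptic, and assume (C). Then each set $\{x\in X\mid\varphi(x)\le M\}$ is weakly compact. ▲

To prove it, we need networks whose neighboring nodes are far apart, while each node is almost the average of its neighbors. We first construct them among probability measures.

Let $\Delta\subset\ell^1$ be the set of finitely supported probability measures on $\mathbb N$. We write $\|\cdot\|_1$ for the total variation norm, and $g\nu$ for the image of a measure $\nu$ under a map $g$. We call $\mu,\nu\in\Delta$ *$N$-separated* if $|(\mu-\nu)([n,\infty[)|\ge1/N$ for some $n$.

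**Lemma 1**

Let $N\ge3$ be an integer, and let $T$ be any map from $\Delta$ to the unit ball of $\ell^\infty$. If

$$
(1)\qquad\langle T(\mu)-T(\nu),\mu-\nu\rangle\ge\gamma\qquad\text{for all } N\text{-separated } \mu,\nu,
$$

then $\gamma\le18/N^3$. ▲

*Proof*

a) We work first on the real line, with $I_j:=[j,j+1[$. For $k\ge0$, let $\lambda_k$ be the uniform probability on $2^{-k}\mathbb Z\cap[0,N[$. For a large integer $s$, set

$$
\nu:=\frac1s\sum_{k=1}^s\lambda_k .
$$

For $1\le j\le N-2$, let $g_j$ be the increasing piecewise affine bijection of $\mathbb R$ which has slope $2$ on $I_{j-1}$, has slope $1/2$ on $I_j\cup I_{j+1}$, and is the identity elsewhere. The masses that $\nu$ and $g_j\nu$ give to $[j+1,\infty[$ differ by $1/N$.

For $k\ge1$, the measures $g_j\lambda_k$ and $g_j^{-1}\lambda_k$ agree with $\lambda_k$ outside these three intervals. On the three intervals, they are given by the following table.

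| | $I_{j-1}$ | $I_j$ | $I_{j+1}$ |
|---|---|---|---|
| $g_j\lambda_k$ | $\frac12\lambda_{k-1}$ | $\frac12\lambda_{k-1}$ | $2\lambda_{k+1}$ |
| $g_j^{-1}\lambda_k$ | $2\lambda_{k+1}$ | $\frac12\lambda_{k-1}$ | $\frac12\lambda_{k-1}$ |

The averages of $\lambda_{k-1}$ and of $\lambda_{k+1}$ over $1\le k\le s$ are within $2/s$ of $\nu$ in norm. Hence, with an error measured in norm,

$$
(2)\qquad \tau_j:=2\nu-g_j\nu-g_j^{-1}\nu=\big(-\tfrac12\mathbf 1_{I_{j-1}}+\mathbf 1_{I_j}-\tfrac12\mathbf 1_{I_{j+1}}\big)\nu+O(1/s).
$$

We introduce the weights $a_j:=j(N-1-j)$, whose sum is $N(N-1)(N-2)/6$. The main term of $\sum_ja_j\tau_j$ has density $1$ with respect to $\nu$ on $I_1,\dots,I_{N-2}$, and density $-(N-2)/2$ on $I_0$ and on $I_{N-1}$. Thus, for fixed $N$,

$$
(3)\qquad\Big\|\sum_ja_j\tau_j\Big\|_1=\frac{2(N-2)}N+O(1/s).
$$

b) We now transfer these measures to $\mathbb N$. Let $S_j$ be the union of the supports of $\nu$ and $g_j^{-1}\nu$. A strictly increasing map $\psi:S_j\to\mathbb N$ is determined by its image. We attach to it the number

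$$
c_j(\psi):=\langle T(\psi\nu),\ \psi\nu-\psi g_j^{-1}\nu\rangle\in[-2,2].
$$

Let $\varepsilon>0$. By Ramsey's theorem, there is an infinite set $\Omega\subset\mathbb N$ such that each $c_j$ varies by at most $\varepsilon$ over the maps $\psi$ with values in $\Omega$.

Let $S$ be the union of the supports of $\nu$ and of all the measures $g_j^{\pm1}\nu$. Choose a strictly increasing map $\iota:S\to\Omega$. Both $\iota$ and $\iota g_j$ are defined on $S_j$, and the measures $\iota\nu$ and $\iota g_j\nu$ are $N$-separated. By (1),

$$
\begin{aligned}
\gamma&\le\langle T(\iota\nu),\iota\nu-\iota g_j\nu\rangle+c_j(\iota g_j)\\
&\le\langle T(\iota\nu),\iota\nu-\iota g_j\nu\rangle+c_j(\iota)+\varepsilon\ =\ \langle T(\iota\nu),\iota\tau_j\rangle+\varepsilon .
\end{aligned}
$$

We multiply by $a_j$, sum over $j$ and use (3). Letting $\varepsilon\to0$ and $s\to\infty$, we obtain

$$
\gamma\le\frac{12}{N^2(N-1)}\le\frac{18}{N^3}.
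$$
■

**Lemma 2**

For each integer $N\ge3$, there exist $\nu=(\nu_1,\dots,\nu_m)\in\Delta^m$ and symmetric weights $w_{ij}\ge0$ with $\sum_{i<j}w_{ij}=1$ such that

$$
(4)\qquad \nu_i,\nu_j\text{ are } N\text{-separated when } w_{ij}>0,\qquad\sum_i\|(L\nu)_i\|_1<19/N^3 .
$$

There is also a choice of measures and weights, again with $\sum_{i<j}w_{ij}=1$, such that

$$
(5)\qquad\|\nu_i-\nu_j\|_1=1\text{ when } w_{ij}>0,\qquad\sum_i\|(L\nu)_i\|_1<3/\sqrt N .
$$
▲

*Proof*

a) For each $N$-separated pair $\mu,\mu'$, consider the element of $\ell^1(\Delta\times\mathbb N)$ whose row $\mu$ is $\mu-\mu'$, whose row $\mu'$ is $\mu'-\mu$, and whose other rows vanish. Statement (4) says that the convex hull of these elements meets the open ball of radius $19/N^3$ about the origin.

If it did not, the separation theorem would give an element $T$ of the unit ball of $\ell^\infty(\Delta\times\mathbb N)$ satisfying (1) with $\gamma=19/N^3$. This contradicts Lemma 1.

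b) We index the nodes by $a\in\{-1,1\}^N$ and give each edge of this cube the weight $1/(N2^{N-1})$. Identifying a copy of the cube with a subset of $\mathbb N$, we set

$$
\nu_a(z):=2^{-N}\prod_{k=1}^N\big(1+a_kz_k/2\big).
$$

If $a'$ differs from $a$ in the $k$-th coordinate only, then $\nu_a-\nu_{a'}=\zeta_k\nu_a$, where $\zeta_k(z):=a_kz_k/(1+a_kz_k/2)$. Under $\nu_a$, the variables $\zeta_k$ are independent. They take the values $2/3$ and $-2$ with probabilities $3/4$ and $1/4$. So each has mean $0$, mean absolute value $1$ and variance $4/3$.

This gives the first part of (5). The Cauchy–Schwarz inequality gives the second:

$$
\sum_a\|(L\nu)_a\|_1\le\frac2N\sqrt{\frac{4N}3}<\frac3{\sqrt N}.
$$
■

*Proof of Theorem 1*

We may take $M>0$. The set $K:=\{\varphi\le M\}$ is closed and convex, and it is bounded by Corollary 1.1.

a) Let $(e_n)$ be any sequence in $K$. For a finitely supported measure $\mu$ on $\mathbb N$, set $J\mu:=\sum_n\mu(n)e_n$, so that $J(\Delta)\subset K$. We claim that, for any $\nu\in\Delta^m$ and any weights,

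$$
(6)\qquad\sum_i\|(L\nu)_i\|_1<\delta\quad\Longrightarrow\quad\sum_{i<j}w_{ij}\,\rho\big(\|J\nu_i-J\nu_j\|/3\big)\le M\delta .
$$

Choose $\pi_i>\|(L\nu)_i\|_1$ with $\sum_i\pi_i<\delta$. The measure $(L\nu)_i/\pi_i$ has total mass $0$ and norm less than $1$. It can therefore be written $\alpha_i-\beta_i$ with $\alpha_i,\beta_i\in\Delta$, and then

$$
(L+\Pi)\nu=\Pi(\nu+\alpha-\beta).
$$

Consequently $(J\nu_i)_i=x^1+x^2-x^3$, where each $x^k$ solves $(L+\Pi)x^k=\Pi b^k$ for some $b^k\in K^m$. Proposition 1.1 gives $\mathcal E(x^k)\le M\delta$. Since $\mathcal E$ is even and convex, (6) follows.

b) Suppose that $K$ is not weakly compact. Its weak* closure in $X^{**}$ contains a point $x^{**}\notin X$. Fix $0<\theta<d(x^{**},X)$. Given $N\ge3$, we choose alternately $f_n\in X^*$ and $e_n\in K$ such that

$$
\begin{cases}
\text{i)} & \|f_n\|\le1,\quad \langle x^{**},f_n\rangle=\theta,\quad \langle f_n,e_k\rangle=0\ \text{ for } k<n,\\
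\text{ii)} & |\langle f_i,e_n\rangle-\theta|\le\theta/(4N)\ \text{ for } i\le n .
\end{cases}
$$

The first choice is possible because the norm of $x^{**}$ on the annihilator of a finite dimensional subspace of $X$ equals its distance to that subspace. The second is possible because $x^{**}$ is in the weak* closure of $K$.

If $\mu,\mu'\in\Delta$ are $N$-separated at the index $n$, then

$$
\|J\mu-J\mu'\|\ge|\langle f_n,J\mu-J\mu'\rangle|\ge\frac\theta N-2\cdot\frac\theta{4N}=\frac\theta{2N}.
$$

From (4) and (6) we conclude that

$$
\rho\big(\theta/(6N)\big)\le19M/N^3\qquad\text{for all } N\ge3 .
$$

Since $\rho$ is nondecreasing, $\rho(t)/t^3$ is bounded near $0$. The first alternative of (C) is thus excluded.

c) Suppose that $K$ is not weakly compact and that $X$ is weakly sequentially complete. By the Eberlein–Šmulian theorem, $K$ contains a sequence with no weakly convergent subsequence, hence with no weakly Cauchy subsequence. By the theorem of Rosenthal [1], a bounded sequence of this kind has a subsequence $(e_n)$ equivalent to the unit basis of $\ell^1$. So $\|J\mu\|\ge\theta\|\mu\|_1$ for some $\theta>0$ and all finitely supported $\mu$.

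Now (5) and (6) give $\rho(\theta/3)\le3M/\sqrt N$ for all $N\ge3$, which is impossible. ■

**Corollary 1**

Under the assumptions of Theorem 1, let $h$ be a continuous affine function on $X$ and let $t>0$. Then the lower level sets of $h+t\varphi$ are weakly compact. ▲

*Proof*

Such a set is closed and convex, and it is bounded by Corollary 1.1. Hence $h$ is bounded on it, and so is $\varphi$. ■

## 3. THE SURJECTIVITY THEOREM

**Theorem 1.** Let $X$ be a Banach space and let $F$ be a maximal monotone $\rho$-elliptic map from $X$ to $X^*$. Assume (C). Then $F$ is surjective. Its inverse is single-valued and uniformly continuous, and it maps each bounded subset of $X^*$ into a weakly compact convex subset of $X$. ▲

The case $\rho(t)=ct^2$ is the result announced in the introduction.

**Corollary 1 (Lax–Milgram)**

In any Banach space, a maximal monotone map which is $X$-elliptic with constant $c$ is surjective, and its inverse is Lipschitz with constant $1/c$. ▲

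The proof rests on the following lemma. It replaces half of a multiple of $\varphi$ by an average of the affine functions which define $\varphi$. For $g=(y,p)\in\operatorname{graph}(F)$, we write $\ell_g(x):=\langle p,x-y\rangle$.

**Lemma 1**

Under the assumptions of Theorem 1, let $h$ be continuous and affine, let $t>0$, and suppose that $h+2t\varphi>0$ on $X$. Then there is a finitely supported probability $\mu$ on $\operatorname{graph}(F)$ such that

$$
h+t\int\ell_g\,d\mu(g)+t\varphi>0\qquad\text{on } X .
$$
▲

*Proof*

Set $\psi_g:=h+t\ell_g+t\varphi$. The sets $\{\psi_g\le0\}$ are weakly compact by Corollary 2.1. Their intersection is empty, since $\sup_g\psi_g=h+2t\varphi$. So there exist $g_1,\dots,g_n$ such that $\psi:=\max_i\psi_{g_i}$ is positive everywhere.

The lower level sets of $\psi$ are weakly compact. Its infimum $\delta$ is therefore attained, and $\delta>0$. In $\mathbb R^n$, the convex set

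$$
\{r\mid \exists x\in\operatorname{Dom}\varphi\ \text{ such that }\ r_i\ge\psi_{g_i}(x)\ \text{ for all } i\}
$$

is disjoint from $]-\infty,\delta[^n$. Separating these two sets, we obtain $\mu_i\ge0$ with $\sum_i\mu_i=1$ and $\sum_i\mu_i\psi_{g_i}\ge\delta$ on $\operatorname{Dom}\varphi$. Outside $\operatorname{Dom}\varphi$ there is nothing to prove. ■

*Proof of Theorem 1*

a) The assumptions are unchanged when $F$ is replaced by $F-p$. It is therefore enough to show that $0$ is in the image of $F$. Suppose that it is not, so that $\varphi>0$ on $X$.

We start from $\sigma_0:=0$ and apply Lemma 1 successively with $t=1/2,\,1/4,\dots$. This yields an increasing sequence of finitely supported positive measures $\sigma_k$ on $\operatorname{graph}(F)$, of mass $1-2^{-k}$, such that

$$
(1)\qquad\int\langle p,x-y\rangle\,d\sigma_k(y,p)+2^{-k}\varphi(x)>0\qquad\text{for all } x\in X .
$$

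Their limit $\sigma$ is a probability measure carried by a countable set.

Let $(u,v)\in\operatorname{graph}(F)$. We take $x=u$ in (1) and use ellipticity:

$$
(2)\qquad-2^{-k}\varphi(u)<\int\Big(\langle v,u-y\rangle-\rho(\|u-y\|)\Big)\,d\sigma_k(y,p).
$$

Since $\rho$ is superlinear, the integrand is at most $C-\|u-y\|$, where $C\ge0$ depends only on $v$ and $\rho$. Also, $\varphi(u)$ is finite. By monotone convergence, $\int\|u-y\|\,d\sigma<\infty$. The barycenter

$$
\bar x:=\int y\,d\sigma(y,p)
$$

is thus the sum of an absolutely convergent series, and it belongs to $X$.

We now discard the term containing $\rho$ in (2) and let $k\to\infty$. We find that

$$
\langle v,u-\bar x\rangle\ge0\qquad\text{for all }(u,v)\in\operatorname{graph}(F).
$$

This says that $\varphi(\bar x)\le0$, a contradiction. Hence $F$ is surjective.

b) If $p\in F(x)$, $p'\in F(x')$ and $t:=\|x-x'\|>0$, then $\rho(t)/t\le\|p-p'\|$. The function $\rho(t)/t$ is positive and nondecreasing. So $F^{-1}$ is single-valued and uniformly continuous, and it is Lipschitz with constant $1/c$ when $\rho(t)=ct^2$.

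Finally, inequality (4) of Section 1 shows that $F^{-1}$ maps each bounded set into a level set of $\varphi$. This set is convex, and it is weakly compact by Theorem 2.1. ■

**Corollary 2**

The graph of a surjective $\rho$-elliptic map $E$ from $X$ to $X^*$ is maximal monotone, even as a subset of $X^{**}\times X^*$. In particular, every map satisfying the assumptions of Theorem 1 is of dense type. ▲

*Proof*

By the argument in b) above, $E^{-1}$ is continuous on $X^*$. Let $(x^{**},p)$ be monotonically related to the graph of $E$. Then $\langle\xi,E^{-1}(p+t\xi)-x^{**}\rangle\ge0$ for all $\xi\in X^*$ and $t>0$. Letting $t\to0$ gives $x^{**}=E^{-1}(p)$. Dense type only requires such pairs to be limits of points of the graph, and here they belong to it. ■

**Remark**

Under the assumptions of Theorem 1, suppose that $\operatorname{co}\operatorname{Dom}F$ has an interior point. Then $\varphi$ is bounded on a ball, and $X$ is reflexive by Theorem 2.1. So, in a nonreflexive space, every map to which Theorem 1 applies has a domain with empty interior.

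## 4. SUMS, COMPOSITIONS AND REGULARITY OF SOLUTIONS

We consider

$$
(1)\qquad\begin{cases}
\text{i)} & \text{two Banach spaces } X \text{ and } Y,\\
\text{ii)} & \text{a maximal monotone }\rho\text{-elliptic map } F \text{ from } X \text{ to } X^*\text{, with (C) satisfied,}\\
\text{iii)} & \text{a maximal monotone map } H \text{ from } Y \text{ to } Y^*.
\end{cases}
$$

For $p\in X^*$, $y\in Y$ and $A\in L(X,Y)$, we study the system

$$
(2)\qquad p\in F(x)+A^*q,\qquad q\in H(Ax+y).
$$

We do not require $H$ to be of dense type.

**Theorem 1.** Assume (1) and

$$
(3)\qquad y\in\operatorname{Int}\big(\operatorname{co}\operatorname{Dom}H-A\operatorname{co}\operatorname{Dom}F\big).
$$

Then (2) has a solution $(x,q)\in X\times Y^*$ for every $p\in X^*$, and $x$ is unique. The map $x\mapsto F(x)+A^*H(Ax+y)$ is maximal monotone. ▲

We use the Fenchel–Rockafellar duality theorem in the following form (see Zălinescu [1], Section 2.8). Let $T$ be a continuous linear operator from a Banach space $Z_1$ to a Banach space $Z_2$. Let $f$ and $g$ be proper lower semicontinuous convex functions on $Z_1$ and $Z_2$. If $f+g\circ T\ge0$ and $0\in\operatorname{Int}(\operatorname{Dom}g-T\operatorname{Dom}f)$, then there exists $\zeta\in Z_2^*$ such that

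$$
(4)\qquad f^*(-T^*\zeta)+g^*(\zeta)\le0 .
$$

*Proof*

By translating $F$ and $H$, we may assume that $p=0$ and $y=0$.

a) Following Fitzpatrick [1], we set

$$
\Phi_F(x,\xi):=\sup_{(u,v)\in\operatorname{graph}(F)}\big(\langle v,x\rangle+\langle\xi,u\rangle-\langle v,u\rangle\big),
$$

and we define $\Phi_H$ in the same way. These functions are convex and lower semicontinuous. They majorize the duality product, and they equal it on the respective graphs. As in inequality (4) of Section 1, ellipticity makes $\Phi_F$ finite on $(\operatorname{co}\operatorname{Dom}F)\times X^*$.

We take $Z_1:=X\times Y^*$, $Z_2:=Y\times Y^*$ and

$$
f(x,q):=\Phi_F(x,-A^*q),\qquad g:=\Phi_H,\qquad T(x,q):=(Ax,q).
$$

Then $f+g\circ T\ge0$. The set $\operatorname{Dom}g-T\operatorname{Dom}f$ contains $(\operatorname{co}\operatorname{Dom}H-A\operatorname{co}\operatorname{Dom}F)\times Y^*$, which is a neighborhood of $0$ by (3). So (4) holds for some $\zeta=(\bar q,\bar z)\in Y^*\times Y^{**}$.

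By Theorem 3.1, the map $\Gamma(q):=AF^{-1}(-A^*q)$ is defined and continuous on $Y^*$. We bound $f^*$ from below by using the points $(F^{-1}(-A^*q),q)$, and $g^*$ by using the points of the graph of $H$. This gives

$$
f^*(-T^*\zeta)\ge a-\langle\bar z,\bar q\rangle,\qquad g^*(\zeta)\ge b+\langle\bar z,\bar q\rangle,
$$

where

$$
a:=\sup_{q\in Y^*}\langle q-\bar q,\Gamma(q)-\bar z\rangle,\qquad b:=\sup_{(z,q)\in\operatorname{graph}(H)}\langle q-\bar q,\bar z-z\rangle .
$$

Hence $a+b\le0$. We have $a\ge0$ and $b>-\infty$, so both numbers are finite.

b) We show that $\bar z$ belongs to $Y$. Suppose that $d:=d(\bar z,Y)>0$, and let $R>0$. By Theorem 3.1, $\Gamma$ maps the closed ball of center $\bar q$ and radius $R$ into a weakly compact convex set $W\subset Y$.

In $Y^{**}$, the set $W$ and the closed ball of center $\bar z$ and radius $d/2$ are disjoint, convex and weak* compact. They are therefore separated by some $\xi\in Y^*$ of norm $1$:

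$$
\langle\xi,w-\bar z\rangle\ge d/2\qquad\text{for all } w\in W .
$$

The choice $q=\bar q+R\xi$ gives $a\ge Rd/2$. Since $R$ is arbitrary, this contradicts the finiteness of $a$.

c) Now $\bar z\in Y$ and $b\le-a\le0$. The maximality of $H$ gives $\bar q\in H(\bar z)$. Then $b=0$, and so $a=0$. Taking $q=\bar q+t\xi$ in the definition of $a$ and letting $t\to0+$, we get $\langle\xi,\Gamma(\bar q)-\bar z\rangle\le0$ for every $\xi\in Y^*$. Thus $\bar z=\Gamma(\bar q)$, and $(F^{-1}(-A^*\bar q),\bar q)$ solves (2).

The map $x\mapsto F(x)+A^*H(Ax+y)$ is $\rho$-elliptic, which gives the uniqueness of $x$. We have just shown that it is surjective. It is therefore maximal monotone by Corollary 3.2. ■

Taking $Y=X$, $A$ the identity and $y=0$, we obtain the sum theorem.

**Corollary 1**

Let $F$ and $H$ be maximal monotone maps from a Banach space $X$ to $X^*$, with $F$ being $X$-elliptic. If

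$$
0\in\operatorname{Int}(\operatorname{co}\operatorname{Dom}H-\operatorname{co}\operatorname{Dom}F),
$$

then $F+H$ is maximal monotone and surjective. ▲

**Corollary 2**

Under assumption (1) ii), the norm closure of $\operatorname{Dom}F$ is convex. ▲

*Proof*

Let $z\in\operatorname{co}\operatorname{Dom}F$ and $\lambda>0$. The subdifferential $H$ of $\frac\lambda2\|\cdot-z\|^2$ has domain $X$, and it is maximal monotone (Rockafellar [2]). Theorem 1 gives $x\in X$ and $q\in H(x)$ with $-q\in F(x)$. Then

$$
\lambda\|x-z\|^2=\langle -q,z-x\rangle\le\varphi(z)<\infty .
$$

Letting $\lambda\to\infty$ shows that $z$ lies in the closure of $\operatorname{Dom}F$. ■

We turn to the dependence on all three parameters.

**Theorem 2.** Let $X$ and $Y$ be Banach spaces, and let $F$ be maximal monotone and $X$-elliptic with constant $c$. Let $H:Y\to Y^*$ be everywhere defined and satisfy

$$
(5)\qquad\langle H(z)-H(z'),z-z'\rangle\ge c\|H(z)-H(z')\|^2 .
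$$

Then (2) has a unique solution $(x,q)$ for every $(p,y,A)$. If $(x+\delta x,q+\delta q)$ is the solution for $(p+\delta p,\,y+\delta y,\,A+\delta A)$, then

$$
(6)\qquad\|\delta x\|^2+\|\delta q\|^2\le c^{-2}\big(\|\delta p-\delta A^*q\|^2+\|\delta y+\delta A\,x\|^2\big).
$$

The solution is Lipschitz on bounded subsets of $X^*\times Y\times L(X,Y)$. ▲

*Proof*

The map $H$ is monotone and continuous on $Y$, hence maximal monotone, and (3) holds trivially. Existence and uniqueness follow from Theorem 1.

Set $A':=A+\delta A$. The ellipticity of $F$ and inequality (5) give

$$
\begin{aligned}
c\|\delta x\|^2&\le\langle\delta p-\delta A^*q-A'^*\delta q,\ \delta x\rangle,\\
c\|\delta q\|^2&\le\langle\delta q,\ A'\delta x+\delta A\,x+\delta y\rangle .
\end{aligned}
$$

When we add these inequalities, the terms in $A'$ cancel. The Cauchy–Schwarz inequality then yields (6).

Applied from one fixed parameter, (6) shows that $(x,q)$ is bounded on bounded sets. Applied to two arbitrary parameters in a bounded set, it then gives the Lipschitz property. ■

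The two vectors on the right of (6) are those which appear in Aubin's formula for marginal variations.

## 5. NECESSITY OF THE CONDITION ON THE MODULUS

**Theorem 1.** For a modulus $\rho$, the following statements are equivalent.

a) In every Banach space, every maximal monotone $\rho$-elliptic map is surjective.

b) $\limsup_{t\to0+}\rho(t)/t^3=+\infty$. ▲

*Proof*

Theorem 3.1 shows that b) implies a). If b) fails, there is $C>0$ such that $\rho(t)\le Ct^3$ on $[0,1]$. We construct a counterexample in $X=c_0$.

Let $K:=\{x\in c_0\mid1\ge x_1\ge x_2\ge\cdots\}$. This is a closed convex set of diameter $1$. With the convention $x_0:=1$, we define on $K$

$$
(Bx)_n:=(2-x_{n-1}-x_n)^2-(2-x_n-x_{n+1})^2\qquad(n\ge1).
$$

These numbers are nonpositive and their series telescopes, so $Bx\in\ell^1$. We set $F:=CB+N_K$, where $N_K$ is the normal cone map of $K$.

*Ellipticity.* For $x,y\in K$, put $h:=x-y$ and $s:=x+y$. Then $h_0=0$, $h_n\to0$ and $s_n-s_{n+1}\ge|h_n-h_{n+1}|$. Two summations by parts give

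$$
\begin{aligned}
\langle Bx-By,h\rangle&=\sum_{n\ge0}(h_{n+1}^2-h_n^2)(s_n+s_{n+1}-4)\\
&=\sum_{n\ge0}(h_n^2+h_{n+1}^2)(s_n-s_{n+1})\\
&\ge\frac23\sum_{n\ge0}|h_n^3-h_{n+1}^3|\ \ge\ \frac43\|h\|^3 .
\end{aligned}
$$

Hence $F$ is $\rho$-elliptic.

*Maximality.* Let $(x,p)$ be monotonically related to the graph of $F$. The values of $N_K$ are cones, so $(x,0)$ is monotonically related to the graph of $N_K$. This map is maximal monotone (Rockafellar [2]), and therefore $x\in K$.

For $z\in K$ and $0<t\le1$, we have

$$
\langle CB(x+t(z-x))-p,\ z-x\rangle\ge0 .
$$

The left side is a polynomial in $t$. Letting $t\to0$, we get $p-CBx\in N_K(x)$, that is, $p\in F(x)$.

*Failure of surjectivity.* Suppose that $0\in F(x)$. Then $\langle Bx,z-x\rangle\ge0$ for all $z\in K$. We take $z=(1,\dots,1,0,0,\dots)$ and let the number of ones tend to infinity:

$$
\sum_{n\ge1}(Bx)_n(1-x_n)\ge0 .
$$

Every term of this series is nonpositive. If $n$ is the first index with $x_n<1$, then $x_{n-1}=1>x_{n+1}$, and the $n$-th term is negative. This contradiction shows that $0$ is not in the image of $F$. ■

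## REFERENCES

Aubin, J.-P.

[1] Lipschitz behavior of solutions to convex minimization problems. IIASA Working Paper WP-81-76 (1981); Math. Oper. Res. 9 (1984): 87–111.

Ball, K.

[1] Markov chains, Riesz transforms and Lipschitz maps. Geom. Funct. Anal. 2 (1992): 137–172.

Borwein, J.M.

[1] Maximality of sums of two maximal monotone operators in general Banach space. Proc. Amer. Math. Soc. 135 (2007): 3917–3924.

Browder, F.E.

[1] Nonlinear monotone operators and convex sets in Banach spaces. Bull. Amer. Math. Soc. 71 (1965): 780–785.

[2] Nonlinear maximal monotone operators in Banach space. Math. Ann. 175 (1968): 89–113.

Brunel, A. and L. Sucheston

[1] On J-convexity and some ergodic super-properties of Banach spaces. Trans. Amer. Math. Soc. 204 (1975): 79–90.

Deroin, B., V. Kleptsyn, A. Navas and K. Parwani

[1] Symmetric random walks on Homeo$_+(\mathbb R)$. Ann. Probab. 41 (2013): 2066–2089.

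Fitzpatrick, S.

[1] Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988): 59–65.

Gossez, J.-P.

[1] Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs. J. Math. Anal. Appl. 34 (1971): 371–395.

[2] On the range of a coercive maximal monotone operator in a nonreflexive Banach space. Proc. Amer. Math. Soc. 35 (1972): 88–92.

James, R.C.

[1] Weak compactness and reflexivity. Israel J. Math. 2 (1964): 101–119.

Liu, L., W.M. Moursi and J. Vanderwerff

[1] Strongly nonexpansive mappings revisited: uniform monotonicity and operator splitting. arXiv:2205.09040 (2022).

Mendel, M. and A. Naor

[1] Spectral calculus and Lipschitz extension for barycentric metric spaces. arXiv:1301.3963 (2013).

Minty, G.J.

[1] Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29 (1962): 341–346.

van Neerven, J.

[1] Bourgain's vector-valued Stein inequality implies superreflexivity. arXiv:2611.21025 (2026).

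OpenAI

[1] Nontrivial Markov type forces superreflexivity. Preprint, github.com/openai/math (2026).

Rockafellar, R.T.

[1] On the maximality of sums of nonlinear monotone operators. Trans. Amer. Math. Soc. 149 (1970): 75–88.

[2] On the maximal monotonicity of subdifferential mappings. Pacific J. Math. 33 (1970): 209–216.

Rosenthal, H.P.

[1] A characterization of Banach spaces containing $\ell^1$. Proc. Nat. Acad. Sci. USA 71 (1974): 2411–2413.

Simons, S.

[1] A convergence theorem with boundary. Pacific J. Math. 40 (1972): 703–708.

[2] From Hahn–Banach to Monotonicity. Lecture Notes in Mathematics 1693, second edition. Springer (2008).

Simons, S. and C. Zălinescu

[1] Fenchel duality, Fitzpatrick functions and maximal monotonicity. J. Nonlinear Convex Anal. 6 (2005): 1–22.

Voisei, M.D.

[1] The sum and chain rules for maximal monotone operators. Set-Valued Anal. 16 (2008): 461–476.

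Zălinescu, C.

[1] Convex Analysis in General Vector Spaces. World Scientific (2002).
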